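# A Sparse, Purely Excitatory Associative Memory that Attains the Shannon Capacity for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei Kafraj, Krotov and Latham (2026) showed that a two-layer network with threshold hidden neurons can hold exponentially many memories. Their network is dense and has weights of both signs, and they left its capacity under sparse connectivity and Dale's law to future work. We show that, for cues corrupted by Gaussian noise, these constraints do not reduce the capacity per visible neuron. For signal power $P$, noise variance $\sigma^2$ and any rate $R<\frac12\log(1+P/\sigma^2)$, there is a network of the same architecture with $N_v$ visible neurons, $O(N_v)$ hidden neurons and at least $e^{RN_v}$ memories. Its synapses are symmetric and all excitatory, and each neuron has a bounded number of them. Every memory is recalled exactly, in logarithmic time, with exponentially small failure probability. No decoder of any kind achieves a rate above this bound. The construction requires neuron-specific thresholds and sufficiently fast hidden neurons. Its memories are designed codewords, and its constants depend on $P$, $\sigma$ and $R$ and are very large.

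## 1 Introduction

An associative memory turns a noisy version of a stored pattern back into the pattern. The more patterns it stores, the less noise it can remove, and the best conceivable tradeoff is the channel capacity of Shannon (1948). That limit places no restriction on the decoder. A neural circuit must decode with its own dynamics, using few synapses per neuron and respecting the sign of each neuron's output. We ask how much capacity is lost to these restrictions.

Dense Associative Memories extend the network of Hopfield (1982) with higher-order interactions (Krotov and Hopfield, 2016). They can store exponentially many patterns with large basins (Demircigil et al., 2017; Lucibello and Mézard, 2024), but their standard implementation with pairwise synapses uses one hidden neuron per memory (Krotov and Hopfield, 2021). Shafiei Kafraj, Krotov and Latham (2026) removed this cost with a threshold nonlinearity, under which $N_h$ hidden neurons can support $2^{N_h}$ fixed points.

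Two questions remain about that model. First, its recall bound is informative only when $N_v$ is at least of order $N_h\log N_h$, so the guaranteed information per neuron tends to zero. Second, the network is fully connected, and each neuron both excites and inhibits. Its authors name the capacity under sparse connectivity and Dale's law as a topic for future work.

We answer both questions for the Gaussian cue noise that they consider. With neuron-specific thresholds and fast hidden neurons, every rate below the Shannon capacity is achieved by a bounded-degree network that has no inhibitory synapses.

The closest earlier construction is the expander network of Chaudhuri and Fiete (2017). It stores a positive number of bits per neuron and corrects a positive fraction of errors. It uses signed weights and lateral inhibition, and is not shown to reach the optimal tradeoff. The view of a two-layer memory as a channel code goes back at least to Whittle (1989). More recently, Wadayama and Wei (2024) decoded parity-check codes by gradient flow, and Lucas and Krotov (2026) showed that networks with higher-order interactions can learn such codes. Algorithmic decoders can reach capacity by combining short codes with a high-rate code that removes the remaining errors (Forney, 1966; Barg and Zémor, 2002). We follow that plan, with an expansion argument in the manner of Sipser and Spielman (1996).

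The difficulty is to carry out the plan with excitation alone. Hidden neurons cannot compete, so a patch in which too many of them fire tends to sustain itself. At bounded degree, Gaussian noise creates such patches at positive density, and exact recall must extinguish all of them. Our construction has three parts.

1. **An excitatory error-correcting code of rate close to one.** Each check detects a single random pattern on a few sites. The memories are the words that match a fixed number of checks at every site and are far from matching all the others.
2. **Holding neurons.** These nearly cancel the visible leak over a bounded range, which gives linear neurons an effective saturation. They adapt the staircase integrators of Koulakov et al. (2002).
3. **Clocks started by the noise in the cue.** They enable the short-code decoders for a limited time and then hand control to the checks. Clocks were built into symmetric networks by Šíma and Orponen (2003). Ours are excitatory and need no special initial state.

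Section 2 defines the model and states the theorem. Section 3 constructs the network and proves that it recalls, using four lemmas proved in the appendices. Section 4 discusses what remains open.

## 2 Model

The network has $N_v$ visible and $N_h$ hidden neurons, with dynamics

$$
\tau_v\frac{dv_i}{dt}=-v_i+\sum_\mu \xi_{i\mu}s_\mu,\qquad
\tau_h\frac{dh_\mu}{dt}=-h_\mu+\sum_i \xi_{i\mu}v_i,\qquad
s_\mu=\Theta(h_\mu-\theta_\mu). \tag{1}
$$

Here $\Theta$ is the Heaviside function. This is the model of Shafiei Kafraj et al. (2026), with their scale factors absorbed into $\xi$, $h$ and $\theta$, and with the heterogeneous thresholds that they also consider. As in their work, the cue is $v(0)$, the hidden layer starts at $h(0)=0$, and there is no later input.

A *trajectory* is an absolutely continuous solution in which $s_\mu$ may take any value in $[0,1]$ when $h_\mu=\theta_\mu$. Such solutions exist for all time. A cue is *recalled as* $x$ if $v(t)\to x$ along every trajectory from that cue.

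### 2.1 Storage Capacity

A *memory* is the visible part of a fixed point of (1). A set $\mathcal M$ of memories has *power at most* $P$ if there is one baseline vector $\bar x$ with $|x-\bar x|^2\le PN_v$ for all $x\in\mathcal M$. Using natural logarithms, put

$$C=\tfrac12\log(1+P/\sigma^2).$$

Suppose that each $x\in\mathcal M$ is recalled from $x+z$ with probability at least $1-p$, where $z$ has independent $\mathcal N(0,\sigma^2)$ entries. Fano's inequality and the Gaussian bound on mutual information (Cover and Thomas, 2006) give

$$(1-p)\log|\mathcal M|\le CN_v+\log 2. \tag{2}$$

This holds for every decoder. In addition, a fixed point is determined by its binary hidden state, so $|\mathcal M|\le 2^{N_h}$. Thus reliable recall is impossible at rates above $C$, and any positive rate requires linearly many hidden neurons.

### 2.2 Basins of Attraction

Our result matches the first limit exactly and the second up to a constant factor.

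**Theorem.** *Let $P,\sigma>0$ and $0<R<C$. There are constants $K,\rho,\tau_0>0$, depending only on $P,\sigma,R$, with the following property. For every sufficiently large $N_v$ there are a network (1) and a set $\mathcal M$ of memories such that:*

- *all weights $\xi_{i\mu}$ are nonnegative, each neuron has at most $K$ nonzero weights, and $N_h\le KN_v$;*
- *$\mathcal M$ has power at most $P$, and $|\mathcal M|\ge e^{RN_v}$.*

*Whenever $0<\tau_h\le\tau_0\tau_v$, every $x\in\mathcal M$ satisfies the following.*

**(a)** *Its fixed point is asymptotically stable.*

**(b)** *Let $z$ have independent $\mathcal N(0,\sigma_v^2)$ entries, where $0\le\sigma_v\le\sigma$. With probability at least $1-e^{-\rho N_v}$, every cue that agrees with $x+z$ in all but at most $\rho N_v$ coordinates is recalled as $x$.*

**(c)** *For these cues, all $s_\mu$ have their final values from time $K\tau_v\log(N_v+\|v(0)\|_\infty)$ onward.*

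The exceptional coordinates in (b) can be chosen by an adversary who knows $z$, and their values are unrestricted.

### 2.3 Biological Plausibility

The network has pairwise synapses and a local activation function. It obeys Dale's law because every neuron is excitatory. The number of synapses per neuron and the required ratio of time constants do not depend on network size.

Other features are less realistic. The constant $K$ is very large, $\tau_0$ is very small, and the weights are finely tuned. Some thresholds are negative, so some hidden neurons are tonically active. The memories are codewords selected by the construction, and we give no learning rule.

## 3 Results

### 3.1 The Memories

Fix $R<R_1<C$, and let $Z\sim\mathcal N(0,\sigma^2)$. Choose a random variable $X$ with finitely many values in a grid $\gamma_0\mathbb Z$, with rational probabilities, such that

$$\mathbb EX^2<P,\qquad I:=I(X;X+Z)>R_1 .$$

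A truncated and quantized Gaussian will do, by lower semicontinuity of mutual information. Put $\Delta=\sigma^2(I-R_1)/4$. Choose $A\in2\gamma_0\mathbb Z$ so large that

$$A\ge\max(1,\Delta),\qquad |X|\le A/4,\qquad \mathbb E(|Z|-A/4)_+<\Delta/(8A).$$

Choose $\gamma\le\Delta/(24A)$ with $\gamma_0/\gamma$ a positive integer, and set

$$
\chi=\frac{\Delta}{16A^2},\quad r=\Big\lceil\frac8\chi\Big\rceil,\quad
\lambda=\Big\lceil\frac{8rA}{\gamma}\Big\rceil,\quad
\zeta=\frac{\gamma}{32A},\quad T=\frac{20A}{\gamma}. \tag{3}
$$

Let $L_X$ be the number of values of $X$. Fix a multiple $m$ of the denominators of its probabilities, so large that

$$\frac{L_X\log(m+1)}m\le\frac{I-R_1}4,\qquad \frac{\lambda+1}m<R_1-R. \tag{4}$$

A *symbol* is a vector of length $m$ whose empirical distribution is the law of $X+A/2$. Let $\Sigma$ be the set of symbols and $q=|\Sigma|$. All symbols have the same norm, and their entries lie in $\gamma\mathbb Z\cap[A/4,3A/4]$.

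A *site* is a group of $m$ visible neurons, called *signal neurons*, that holds one symbol. There are $N$ sites, divided into *blocks* of $b$ sites. Each block has $n=mb$ signal neurons. We write $\operatorname{clip}$ for projection onto the working range of a neuron, which is $[0,A]$ for signal neurons.

**Lemma 1 (dictionary).** *For all large $b$ there is a set $\mathcal C\subseteq\Sigma^b$ of size $Q\ge e^{R_1n}$ with the following property. Let $E$ be the common squared norm of its words. Call $y\in\mathbb R^n$ clear for $c\in\mathcal C$ if*

$$\langle c,y\rangle\ge E-\tfrac14\Delta n,\qquad \langle c',y\rangle\le E-\tfrac34\Delta n\quad\text{for all }c'\in\mathcal C\setminus\{c\}.$$

*Then $c$ is clear for $c$. Moreover, $\operatorname{clip}(c+z)$ is clear for $c$ with probability tending to one as $b\to\infty$, uniformly in $c$ and in $\sigma_v\le\sigma$.*

The blocks are tied together by checks. A *check* $\nu$ is an ordered $k$-tuple of distinct sites with a *label* $\eta_\nu\in\Sigma^k$. A word $w\in\Sigma^N$ *matches* the check if it agrees with the label at all $k$ sites. Put

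$$\Lambda=rmA^2,\qquad W=\lceil4\Lambda/\gamma^2\rceil.$$

Call $w$ *admissible* if every site lies in exactly $\lambda$ matched checks, and every unmatched check disagrees with $w$ at $W$ or more sites.

**Lemma 2 (checks).** *There are $k,D$ and $\delta>0$, depending only on $q,r,\lambda,W$, such that the following holds for all large $N$ divisible by $k$. For every $\mathcal X\subseteq\Sigma^N$ there is a system of checks, with each site in $D$ checks, such that:*

1. *At least $e^{-(\lambda+1)N}|\mathcal X|$ words of $\mathcal X$ are admissible.*
2. *In the bipartite graph of sites and checks, let $U$ be any set of at most $\delta N$ vertices on one side. Then at most $2|U|/r$ vertices have $r$ or more neighbors in $U$.*

We apply Lemma 2 to $\mathcal X=\mathcal C^{N/b}$. Each admissible word in $\mathcal X$ will be a memory. It is essential that $k,D,\delta$ do not depend on $b$, since this lets us make block failures rare enough for the checks to repair them.

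Set

$$\omega=\min\Big(\gamma,\frac A{4k}\Big),\qquad g=\lceil b^{1/3}\rceil,\qquad \ell=\frac\omega b .$$

We take $b\ge2A+4$ to be a constant large enough for (9) and (10) below. The remaining constants are

$$
\begin{gathered}
V=(Q+D+1)A+1,\qquad \kappa=\min\Big(\frac{\omega}{7V},\frac{\zeta T}{g}\Big),\qquad
\Gamma=(n+km)A^2+\Delta n+\Lambda,\\
\alpha=\max\Big(4\Gamma(Q+bD),\frac{20}\kappa\Big),\qquad \beta=\frac{8T\alpha}{\ell\kappa}.
\end{gathered} \tag{5}
$$

Finally we choose a small $\varepsilon>0$, and then $\tau_0$. Below, $O(\varepsilon)$ and $o(1)$ refer to $\varepsilon\to0$ with all earlier constants fixed. They are uniform in $N$, in time and in the cue.

### 3.2 The Network

Let $u$ solve $\tau_h\,du/dt=v-u$ with $u(0)=0$. Then $h=\xi^\top u$, so each hidden neuron tests a linear inequality in $u$. Any inequality whose coefficient vector is a positive multiple of the neuron's weight vector can be obtained by choosing its threshold. From now on, time is measured in units of $\tau_v/\varepsilon$.

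**Holding neurons.** These are hidden neurons attached to a single visible neuron. Every other hidden neuron has weights equal to $\varepsilon$ times the *nominal weights* specified below. The *drive* $f_i$ of visible neuron $i$ is the sum of its nominal weights, each multiplied by the corresponding $s_\mu$. Drives are bounded independently of $\varepsilon$ and $N$.

We assign each visible neuron *stops* $0=a_0<\dots<a_L\le A$ and *pulls* $p_0<\dots<p_{L-1}$, with $p_{-1}=-\infty$ and $p_L=\infty$. Its working range is $[0,a_L]$. The holding neurons confine it to this range and make it move with velocity about $f-p_j$ between $a_j$ and $a_{j+1}$.

**Lemma 3 (holding).** *For small $\varepsilon$, and then small $\tau_0$, there are finitely many excitatory holding neurons and a nondecreasing function $\psi$ with the following properties.*

1. *For $0\le j<L$, $\psi=p_j$ on $[a_j+\varepsilon p_j,\ a_{j+1}+\varepsilon p_j]$. Also $|\psi|\le\max_{0\le j<L}|p_j|$ on $[0,a_L]$.*
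2. *From time $1+\log(1+|v(0)|)$ onward the visible neuron is settled, meaning that*
$$\dot v=f-\psi(v)+O(\varepsilon),\qquad |u-v|\le\varepsilon^2,\qquad |v-\operatorname{clip}v|=O(\varepsilon). \tag{6}$$
3. *If $|v(0)|\le b$, it is settled from time $\sqrt\varepsilon$, and $v(\sqrt\varepsilon)=\operatorname{clip}v(0)+o(1)$.*
4. *Suppose that it is settled and that its drive remains equal to a constant $f\in(p_{j-1},p_j)$ independent of $\varepsilon$. Then its holding neurons stop switching within a bounded time, and $v\to a_j+\varepsilon f$. This value is an equilibrium at which no holding neuron is at threshold.*

Signal neurons have stops $0,\gamma,\dots,A$ and pulls $p_j=(j+\frac12)\gamma$. For a settled signal neuron, Lemma 3 has two immediate consequences.

- **Capture.** While its drive is within $\gamma/4$ of a stop, it approaches that stop at speed at least $\gamma/5$ until the distance is $O(\varepsilon)$, and then stays that close. This takes at most time $T/2$.
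- **Drift.** The drives defined below are at most $(Q+D)A$. So in any time interval of length $t$ it moves by at most $Vt+O(\varepsilon)$.

**Clocks.** Each block also contains $g$ *early* clocks and $g$ *late* clocks. A clock has $g+1$ visible neurons: $g$ *timers* with stops $\{0,\ell\}$, and one *gate* with stops $\{0,1\}$. Each timer is joined to the gate by a hidden neuron, its *coupler*. The coupler has nominal weight $\beta$ on the timer and $\alpha$ on the gate, and fires when

$$\beta u_{\rm timer}+\alpha u_{\rm gate}>\beta\ell/2 .$$

The two kinds of clock differ only in their pulls.

| Clock | Timer pull | Gate pull | Resting stops | Couplers at rest |
|---|---|---|---|---|
| Early | $\beta+\ell/(2T)$ | $\alpha/2$ | lower | off |
| Late | $-\ell/(2T)$ | $(g-\frac12)\alpha$ | upper | on |

A gate is *open* if its value is $1+O(\varepsilon)$ and *closed* if it is $O(\varepsilon)$. Thus at rest the early gates are closed and the late gates are open. A gate within $O(\varepsilon)$ of its non-resting stop is called *reversed*.

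**Detectors.** For every block, every $c\in\mathcal C$ and every early gate of the block, there is a *word detector*. It has nominal weights $(c,\Gamma)/g$ on the block's signal neurons and that gate. It fires when

$$\langle c,u\rangle+\Gamma(u_{\rm gate}-1)>E-\Delta n/2. \tag{7}$$

For every check $\nu$, and every late gate in the block of its first site, there is a *check detector*. It has nominal weights $(\eta_\nu,\Gamma)/(g\lambda)$ on the check's signal neurons and that gate. It fires when

$$\langle\eta_\nu,u\rangle+\Gamma(u_{\rm gate}-1)>|\eta_\nu|^2-\Lambda. \tag{8}$$

Inner products are taken over the relevant signal neurons. Each word and each check therefore has $g$ detector copies, with different gates. By its *test* we mean (7) or (8) without the gate term.

Suppose that all inputs of a detector are settled. If its gate is closed, it is silent, by the choice of $\Gamma$. If its test fails by a margin independent of $\varepsilon$, it is silent whatever the gate does. If its test passes by such a margin and its gate is open, it fires.

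The *displacement* of a timer is the distance of its clipped value from its resting stop. If $Y$ is the largest initial displacement in a clock, define the clock's *expiry time* by $t^*=T(2Y/\ell-1)$. Note that $t^*\le T$.

**Lemma 4 (clocks).** *If all visible neurons of a clock start in $[-b,b]$, its gate is reversed during $[\kappa,t^*-\kappa]$, and its gate and couplers are at rest from time $\max(t^*,0)+\kappa$ onward. From any initial state, they are at rest from $T+\kappa$ after the clock's neurons have settled. Both statements hold regardless of the activity of the detectors.*

**Size and rate.** All weights are nonnegative, and all degrees are bounded independently of $N$. Given $N_v$, let $N$ be the largest multiple of $kb$ with $N(m+2g(g+1)/b)\le N_v$. The boundedly many remaining visible neurons are left unconnected and decay to zero. Lemmas 1 and 2 give

$$
\liminf_{N_v\to\infty}\frac{\log|\mathcal M|}{N_v}\ \ge\ \frac{mR_1-\lambda-1}{m+2g(g+1)/b}\ >\ R, \tag{9}
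$$

where the last inequality holds for large $b$ by (4).

**Fixed points.** Let $w\in\mathcal C^{N/b}$ be admissible. Because symbols have equal norms,

$$|\eta_\nu|^2-\langle\eta_\nu,w\rangle=\tfrac12|\eta_\nu-w|^2 .$$

This is $0$ for a matched check and at least $W\gamma^2/2\ge2\Lambda$ for any other check. So at $w$ exactly the matched checks pass their tests, and every check test has margin at least $\Lambda$.

With the clocks at rest, signal neuron $i$ then receives drive exactly $w_i$. Early timers and gates receive drive $0$, which is below their pulls. Late timers receive $\beta$ and late gates receive at least $g\alpha$, both above their pulls. Lemma 3(4) therefore gives a fixed point $x$ whose signal part is $(1+\varepsilon)w$.

No hidden neuron is at threshold there. The dynamics near the fixed point is thus linear, with eigenvalues $-1/\tau_v$ and $-1/\tau_h$ in the original time units. This proves (a).

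In the system built in Appendix B, a site is either first in all its checks or first in none. Since every site has $\lambda$ matched checks, the drive on each late gate is the same for all memories. Hence memories differ only on signal neurons. Taking baseline $(1+\varepsilon)A/2$ on those neurons shows that the power is at most $(1+\varepsilon)^2\,\mathbb EX^2\le P$.

### 3.3 Recall

Fix a memory $x$ with word $w$. The *error* of a site is the largest value of $|v_i-w_i|$ among its neurons. Call the noise *strong* if $\sigma_v\ge\ell$ and *weak* otherwise.

**Step 1: few blocks start badly.** In the cue $x+z$, an early timer has displacement $\operatorname{clip}(z_i)$ and a late timer has displacement $\operatorname{clip}(-z_i)+O(\varepsilon)$. We compute expiry times without the $O(\varepsilon)$ term, which the proof of Lemma 4 permits. The expiry times of all clocks are then independent and identically distributed. Put $\phi(t)=\Pr(t^*>t)$.

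Call a block *regular* if:

- the adversary has not altered it, and $|z_i|\le b/2$ on all its visible neurons, so that they start in $[-b,b]$;
- for each kind of clock and every $t$, the fraction of its clocks with $t^*>t$ is within $\zeta$ of $\phi(t)$;
- in the case of strong noise, all its clocks have $t^*=T$.

Without the adversary, a block is irregular with probability at most

$$2\big(n+2g(g+1)\big)e^{-b^2/(8\sigma^2)}+4e^{-2g\zeta^2}+2g\,(0.85)^g .$$

The second term uses the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function of $g$ independent samples has uniform error above $\zeta$ with probability at most $2e^{-2g\zeta^2}$. The third uses $\Pr(\mathcal N(0,1)\ge1)>0.15$. The sum tends to zero faster than $1/b$.

For strong noise, call a block *typical* if $\operatorname{clip}(w+z)$ on that block is clear for the block's word. For weak noise, call it typical if $|z_i|\le\omega/2$ on its signal neurons. A block is typical with probability tending to one as $b\to\infty$, by Lemma 1 in the first case and because $\sigma_v<\omega/b$ in the second.

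Call a block *exposed* if it is irregular or shares a check with an irregular block. Let $S_0$ be the set of sites in exposed or atypical blocks. Then

$$|S_0|\le b\sum_{\rm blocks}\big[(1+bDk)\mathbf 1_{\rm irregular}+\mathbf 1_{\rm atypical}\big].$$

Without the adversary the summands are independent and bounded. Fix $b$ so that each has mean at most $\chi\delta/8$ for all $\sigma_v\le\sigma$. By Hoeffding's inequality, the right side is at most $\chi\delta N/4$ except with exponentially small probability. The adversary adds at most $b(1+bDk)\rho N_v$. So for small $\rho$, with probability at least $1-e^{-\rho N_v}$, every permitted cue satisfies

$$|S_0|\le\chi\delta N/2. \tag{10}$$

The rest of the proof is deterministic.

**Step 2: most sites become accurate.** We claim that at some time $t_0\le T$, all sites outside $S_0$ have error at most $\omega$. For weak noise this holds at $t_0=\sqrt\varepsilon$, by Lemma 3(3).

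For strong noise, consider an unexposed typical block with word $c$. During $[2\kappa,T-2\kappa]$ its early gates are open. Every check detector touching it has settled inputs and a closed gate, and is therefore silent. Put

$$y(t)=c+e^{-(t-2\kappa)}\big(\operatorname{clip}(c+z)-c\big).$$

The points clear for $c$ form a convex set, so $y(t)$ is clear for $c$. By the drift bound, $\|v-y\|_\infty<\gamma$ at time $2\kappa$.

As long as $\|v-y\|_\infty\le2\gamma$, each word test differs from its value at $y$ by at most $3\gamma An\le\Delta n/8$. So exactly the $g$ detectors of $c$ fire, the drive is $c$, and

$$\frac d{dt}(v_i-y_i)=y_i-\psi(v_i)+O(\varepsilon).$$

If $v_i-y_i=2\gamma$, then two consecutive stops lie in $[y_i,v_i]$. Hence $\psi(v_i)\ge y_i+\gamma/2$, and the derivative is negative. In the same way it is positive if $v_i-y_i=-2\gamma$.

The bound $\|v-y\|_\infty\le2\gamma$ therefore persists, and the drive equals $c$ throughout the interval. The interval is longer than $T/2$, so capture proves the claim with $t_0=T-2\kappa$.

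**Step 3: the two kinds of detector share the drive.** Call $[0,2\kappa]$ and $[T-2\kappa,T+2\kappa]$ the *switching intervals*.

Every centered Gaussian density is at most $1/\ell$ on $[\ell/2,\ell]$. So $t^*$ has density at most $g/T$ on $(0,T)$, and $|\phi(t\pm\kappa)-\phi(t)|\le\zeta$ for $2\kappa<t<T-2\kappa$.

Consider either kind of clock in a regular block at such a time. By Lemma 4, at least a fraction $\phi(t)-2\zeta$ of the gates are reversed, and at least a fraction $1-\phi(t)-2\zeta$ are at rest. For $t>T+2\kappa$ all are at rest and $\phi(t)=0$.

Now take a test that passes with a fixed margin and whose detectors have all their inputs in regular blocks. Outside the switching intervals, the mean activity of its $g$ copies is

$$\phi(t)\pm2\zeta\quad\text{for a word},\qquad 1-\phi(t)\pm2\zeta\quad\text{for a check}. \tag{11}$$

These add to approximately one, whatever the noise level.

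**Step 4: errors are contained.** For a set $S$ of sites, let $B(S)$ be the set of checks with at least $r$ sites in $S$. Let $\Phi(S)$ be the set of sites lying in at least $r$ checks of $B(S)$. Applying Lemma 2(2) twice gives

$$|\Phi(S)|\le4|S|/r^2\le\chi|S|/2\qquad\text{whenever }|S|\le\delta N. \tag{12}$$

Let $\overline S$ be $S$ together with every block that has more than $\chi b$ sites in $S$. Then $|\overline S|\le|S|/\chi$. Define the increasing sequence

$$S_{j+1}=\overline{S_0\cup\Phi(S_j)} .$$

By (10), (12) and induction, $|S_{j+1}|\le\delta N/2+|S_j|/2\le\delta N$. The limit $S^*$ therefore has at most $\delta N$ sites and contains $S_0\cup\Phi(S^*)$. Every block not contained in $S^*$ has at most $\chi b$ sites in it.

We claim that all sites outside $S^*$ have error below $3\omega$ at all times $t\ge t_0$. Consider the period up to the first time that one of them reaches error $3\omega$, and fix a site outside $S^*$. Its block is unexposed, so every detector touching it has all its inputs in regular blocks.

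Each word test of that block differs from its value at $w$ by at most

$$3\omega An+\chi A^2n+o(1)\le\tfrac3{16}\Delta n+o(1).$$

This is less than the margin $\Delta n/4$, so only the correct word passes.

Next consider any check with settled inputs and at most $r-1$ sites of error above $3\omega$. Its test differs from its value at $w$ by at most

$$(r-1)mA^2+3\omega kmA+o(1)\le\Lambda-\tfrac14mA^2+o(1). \tag{13}$$

So it passes if it is matched and fails otherwise, with a fixed margin in both cases. Our site is outside $\Phi(S^*)$, so this applies to all but at most $r-1$ of its checks. Each exceptional check changes the drive by at most $A/\lambda$.

The site has exactly $\lambda$ matched checks. By (11) and (3), outside the switching intervals its neurons satisfy

$$|f_i-w_i|\le4\zeta A+rA/\lambda\le\gamma/4. \tag{14}$$

By capture, the error cannot grow at these times, except within $O(\varepsilon)$ of zero. The switching intervals have total length $6\kappa$ and add at most $6\kappa V+O(\varepsilon)\le\omega$. The error therefore stays below $2\omega+O(\varepsilon)<3\omega$, which proves the claim.

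**Step 5: errors are repaired.** By Lemmas 3 and 4, from time $T+2+\log(1+\|v(0)\|_\infty)$ onward all neurons in all blocks are settled and all clocks are at rest. This includes the irregular blocks. In particular every word detector is silent, so none can sustain a wrong state.

Suppose that from some such time $t$ onward, all sites outside a set $S$ have error at most $3\omega$. By (13), every check outside $B(S)$ responds correctly. So every site outside $\Phi(S)$ has drive within $rA/\lambda\le\gamma/4$ of its symbol. By capture, all sites outside $\Phi(S)$ have error at most $3\omega$ from time $t+T/2$ onward.

Start with $S=S^*$ and repeat. By (12) the size of the set at least halves each time, so it is empty after $O(\log N)$ rounds. All checks then respond correctly, and every drive equals its value at the memory. By Lemma 3(4), the holding neurons stop switching within a bounded time and $v\to x$. Converting back to the original time units, and enlarging $K$, proves (b) and (c). ∎

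## 4 Conclusions

For Gaussian cue noise, the capacity per visible neuron of the two-layer threshold memory is $\frac12\log(1+P/\sigma^2)$, when thresholds may vary and the hidden layer is sufficiently fast. The value is unchanged if all synapses must be excitatory and all degrees must stay bounded as the network grows. Neither dense connectivity nor inhibition is therefore needed to approach the optimal rate.

They may still reduce the cost of approaching it. Our degree bound grows very rapidly as $R$ tends to $C$, and we do not know whether such growth is necessary in excitatory networks. We have not excluded spurious fixed points away from the memories, and we have treated noise in the cue only. Whether a local plasticity rule can learn a network of this kind also remains open.

## Technical Appendices

### A The Dictionary: Proof of Lemma 1

This is the classical random coding argument, keeping track of a margin. Let $\pi$ be the law of $X+A/2$, let $\varphi$ be the density of $Z$, and put $d=(I-R_1)/4$. Define

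$$\imath(c;y)=\sum_{i=1}^n\log\frac{\varphi(y_i-c_i)}{\sum_a\pi(a)\varphi(y_i-a)} .$$

First let $\sigma_v=\sigma$. For $c\in\Sigma^b$, the variable $\imath(c;c+z)$ has mean $nI$ and variance $O(n)$. It therefore exceeds $n(I-d)$ with probability tending to one.

For fixed $y$ and $c'\sim\pi^{\otimes n}$, we have $\mathbb E\,e^{\imath(c';y)}=1$. The type-class bound $\pi^{\otimes m}(\Sigma)\ge(m+1)^{-L_X}$ (Cover and Thomas, 2006) and (4) show that the uniform law on $\Sigma^b$ has density at most $e^{dn}$ with respect to $\pi^{\otimes n}$. For uniform $c'\in\Sigma^b$, Markov's inequality gives

$$\Pr\big(\imath(c';y)\ge n(I-2d)\big)\le e^{-n(I-3d)}=e^{-n(R_1+d)} .$$

Draw $2\lceil e^{R_1n}\rceil$ independent uniform words. By a union bound, with average probability tending to one, a word $c$ satisfies $\imath(c;c+z)-\imath(c';c+z)\ge dn$ for all other drawn words $c'$. Fix a draw that does at least as well as the average, and keep the better half of its words. They are distinct, since a repeated word always fails.

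All words have equal norm, so $\imath(c;y)-\imath(c';y)=\langle c-c',y\rangle/\sigma^2$. Hence, uniformly over retained words, the first of the following conditions holds with probability tending to one:

$$
\langle c-c',c+z\rangle\ge\Delta n\ \ (c'\ne c),\qquad
|\langle c,z\rangle|\le\frac{\Delta n}8,\qquad
\sum_i(|z_i|-A/4)_+\le\frac{\Delta n}{8A}. \tag{15}
$$

So do the other two, by Chebyshev's inequality and the choice of $A$.

The set of $z$ satisfying (15) is convex. Once its probability exceeds $1/2$, it contains some pair $\pm z$, and so contains $0$. It is therefore closed under multiplication by numbers in $[0,1]$, and its probability is no smaller when $\sigma_v\le\sigma$.

Under (15), clipping $c+z$ changes its inner product with any dictionary word by at most $\Delta n/8$. The first two conditions then show that $\operatorname{clip}(c+z)$ is clear for $c$. Taking $z=0$ shows that $c$ is clear for $c$. ∎

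### B The Checks: Proof of Lemma 2

Put $p=(kq)^Wq^{-k}$ and $D=\lceil1/p\rceil$. Choose $k\ge W$ so large that

$$p\le\tfrac12,\qquad D>\lambda,\qquad \lambda\log\lambda+\lambda W\log(kq)+4\le k/2 .$$

Split the sites into $k$ classes of size $N_0=N/k$, and create $DN_0$ checks. For each $j\le k$, choose the $j$th sites of the checks by an independent, uniformly random $D$-to-one map onto class $j$. Give the checks independent uniform labels.

**Covering the sites.** Call a set $F$ of $\lambda N_0$ checks a *cover* if every site lies in exactly $\lambda$ of them. For fixed $F$,

$$
\Pr(F\text{ is a cover})=\left[\binom D\lambda^{N_0}\Big/\binom{DN_0}{\lambda N_0}\right]^k\ge e^{-\lambda N}, \tag{16}
$$

using $\binom D\lambda\ge(D/\lambda)^\lambda$ and $\binom{DN_0}{\lambda N_0}\le(eD/\lambda)^{\lambda N_0}$.

**Expansion.** Condition on $F$ being a cover. In each class, $F$ is then assigned by a uniform $\lambda$-to-one map, and its complement by an independent uniform $(D-\lambda)$-to-one map. Revealing edges one at a time shows that any $t\le N_0/2$ specified edges are all present with probability at most $(2/N_0)^t$.

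If property 2 fails, there are $j$ vertices on one side, with $r\le j\le\delta N$, and $j'=\lfloor2j/r\rfloor+1$ vertices on the other side that each have $r$ neighbors among them. Since $r\ge3$,

$$2j/r<j'\le j,\qquad rj'\le3j,\qquad (r-1)j'-j\ge j/3 .$$

Take $\delta\le1/(6k)$. For a given $j$, the conditional probability of failure is at most

$$
2\binom{DN}j\binom{DN}{j'}\Big(\frac{2kj}N\Big)^{rj'}\le K_0^{\,j}\Big(\frac jN\Big)^{(r-1)j'-j}\le\big(K_0\delta^{1/3}\big)^j ,
$$

where $K_0$ depends only on $D,k,r$. For small $\delta$ these bounds sum to at most $1/2$.

**Labels.** Fix $w\in\Sigma^N$. A label matches $w$ with probability $q^{-k}$. It disagrees with $w$ at fewer than $W$ sites with probability at most $\binom kWq^{W-k}\le p$.

Consider the event that $F$ is a cover, property 2 holds, all checks in $F$ are matched, and all other checks have at least $W$ disagreements. These events are disjoint for different $F$. By (16),

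$$
\Pr(\text{property 2 holds and }w\text{ is admissible})\ge\binom{DN_0}{\lambda N_0}\,e^{-\lambda N}\cdot\frac12\cdot q^{-k\lambda N_0}(1-p)^{DN_0}.
$$

We have $Dq^{-k}\ge(kq)^{-W}$ and $(1-p)^D\ge e^{-2pD}\ge e^{-4}$. For large $N$ the right side is therefore at least

$$\tfrac12\,e^{-\lambda N}\big(\lambda(kq)^W\big)^{-\lambda N_0}e^{-4N_0}\ge e^{-(\lambda+1)N}.$$

Summing over $w\in\mathcal X$ shows that some system of checks has both properties. ∎

### C The Holding Neurons: Proof of Lemma 3

Define

$$
H(v)=\begin{cases}
a_j, & a_j+\varepsilon p_{j-1}\le v\le a_j+\varepsilon p_j,\\
v-\varepsilon p_j, & a_j+\varepsilon p_j\le v\le a_{j+1}+\varepsilon p_j,
\end{cases}
\qquad \psi(v)=\frac{v-H(v)}\varepsilon .
$$

The function $H$ is continuous, nondecreasing and 1-Lipschitz, with range $[0,a_L]$. It differs from $\operatorname{clip}v$ by at most $\varepsilon\max_{0\le j<L}|p_j|$. Hence $\psi$ is nondecreasing and satisfies part 1.

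Take a finite grid in $[0,a_L]$ that contains the stops and has mesh at most $\varepsilon^2$. For each gap of the grid, let $d>0$ be its length and let $u_0$ be the unique point at which $H$ equals its midpoint. Add a holding neuron with weight $d$ and threshold $du_0$.

The total input $\hat H(u)$ from these neurons is $H(u)$ rounded to the grid. Thus $|\hat H-H|\le\varepsilon^2/2$, also at the thresholds. On the flat pieces of $H$ there are no thresholds, and $\hat H=H$.

For the moment measure time in units of $\tau_v$, and put $\tau=\tau_h/\tau_v\le1/2$. Then

$$\frac{dv}{dt}=-v+\hat H(u)+\varepsilon f,\qquad \tau\frac{du}{dt}=v-u .$$

For small $\varepsilon$ the input $\hat H(u)+\varepsilon f$ lies in $[0,A+1]$. If $|v|,|u|\le b$ initially, this remains true, and $|dv/dt|\le2b$. It follows that

$$|v-u|\le2b\,(e^{-t/\tau}+\tau).$$

Choose $\tau_0$ so that this is at most $\varepsilon^2/2$ for $t\ge\varepsilon$. Before that time $v$ moves by $O(\varepsilon)$, and afterward $|\hat H(u)-H(v)|\le\varepsilon^2$. In the time units of Section 3.2 we obtain

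$$\dot v=f-\psi(v)+O(\varepsilon)=-\frac{v-\operatorname{clip}v}\varepsilon+O(1).$$

So $|v-\operatorname{clip}v|=O(e^{-t/\varepsilon}+\varepsilon)$, and $\operatorname{clip}v$ has bounded speed. This proves part 3.

For arbitrary $v(0)$, again in units of $\tau_v$, both $|v|$ and $|u|$ are at most $A+1+2e^{-t}|v(0)|$. They are at most $b$ by time $\log(2+2|v(0)|)$. Restarting the argument there proves part 2.

For part 4, put $v^*=a_j+\varepsilon f$ and $d_0=\min(1,f-p_{j-1},p_j-f)$. For $|v-v^*|\le\varepsilon d_0$ we have $H(v)=a_j$ and $\psi(v)=f+(v-v^*)/\varepsilon$. Since $\psi$ is nondecreasing, $v$ approaches $v^*$ at speed at least $d_0/3$ whenever $|v-v^*|\ge\varepsilon d_0/2$.

After a bounded time, $u$ therefore stays in the interior of this flat piece of $H$. The holding neurons no longer switch, and $\varepsilon\dot v=v^*-v$ exactly. ∎

### D The Clocks: Proof of Lemma 4

Assume first that the clock's neurons start in $[-b,b]$. By Lemma 3 they are settled at time $\sqrt\varepsilon$, when the largest displacement is $Y+o(1)$. Only this estimate on the initial state is used below.

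**Couplers.** By (5), $\alpha/\beta=\ell\kappa/(8T)$. Whatever the value of the settled gate, a coupler is therefore in its resting state when its timer's displacement is at most $\ell/2-\ell\kappa/(6T)$. It is in the opposite state when the displacement is at least $\ell/2+\ell\kappa/(6T)$.

**Timers.** A timer's drive lies in $[0,\beta]$. By (6) and the choice of pulls, its displacement decreases at rate at least $\ell/(2T)-O(\varepsilon)$ until it is $O(\varepsilon)$, and then stays that small. While its coupler is in the non-resting state, the rate of decrease is at most $\ell/(2T)+O(\varepsilon)$.

Recall that $Y=\ell/2+\ell t^*/(2T)$. Until time $t^*-\kappa$, the timer that was initially most displaced has displacement at least $\ell/2+\ell\kappa/(2T)-o(1)$, so its coupler stays in the non-resting state. From time $\max(t^*,0)+\kappa/2$ onward, every displacement is at most $\ell/2-\ell\kappa/(4T)+o(1)$, so all couplers are at rest.

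**The gate.** Detectors contribute between $0$ and $\Gamma(Q+bD)\le\alpha/4$ to the gate's drive. For an early gate, drive minus pull is at least $\alpha/2$ if some coupler is on, and at most $-\alpha/4$ if all are off. For a late gate, it is at most $-\alpha/4$ if some coupler is off, and at least $\alpha/2$ if all are on.

In each case the gate comes within $O(\varepsilon)$ of the corresponding stop in time $5/\alpha\le\kappa/4$, and stays there while the condition holds. This proves the first statement. For the second, apply the same argument from the time at which the clock's neurons have settled, using $t^*\le T$. ∎
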